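# Peak Control of the Planar Navier–Stokes Equations: A Lower Bound Proportional to the Control Energy

Claude

*Autonomous unpublished manuscript*

**Summary.** The kinetic energy contained in an open set $D$ at a free time is maximized for the two-dimensional Navier–Stokes equations in a bounded connected domain with no-slip walls. The force is supported in an open set $\omega$, and its squared $L^2$-norm is at most $\gamma$. The optimal value is shown to be of exact order $\gamma$ as $\gamma\to\infty$, wherever $\omega$ and $D$ lie. Hence the energy constraint of Court, Kunisch and Pfeiffer cannot be replaced by a small quadratic penalty, even when the observation is far from the control. The proof rests on an example: a compactly supported Lipschitz steady Euler flow with a compactly supported unstable eigenfunction.

## 1 Introduction

We ask how much kinetic energy a localized force can produce in a distant part of a fluid. The question comes from the work of Court, Kunisch and Pfeiffer [5], who maximize a function of the state at a free time $\tau$. For the planar Navier–Stokes equations, they obtain existence by bounding the energy of the control. In their numerical test, which concerns the Burgers equation with non-overlapping control and observation regions, this bound is dropped and only a small quadratic penalty is kept.

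Combining the equation of the first example with the objective of the second gives the problem
$$
\mathcal V(\gamma)=\sup\Big\{\|y(\tau)\|^2_{L^2(D)}\ :\ \tau\in[0,T],\ \int_0^T\|u\|^2_{L^2(\omega)}\,dt\le\gamma\Big\},
$$
subject to
$$
\dot y+y\cdot\nabla y-\nu\Delta y+\nabla p=\mathbf 1_\omega u,\qquad \operatorname{div}y=0,\qquad y|_{\partial\Omega}=0,\qquad y(0)=y_0. \tag{1}
$$
The energy inequality gives $\mathcal V(\gamma)=O(\gamma)$. For the Burgers equation, convection improves this to $O(\gamma^{2/3})$, so the penalized problem has a finite value (see Section 4). One might expect a similar improvement for (1) when $D$ is far from $\omega$. We prove that there is none. As $\gamma\to\infty$, the ratio $\mathcal V(\gamma)/\gamma$ lies between two positive multiples of $\min(T,1/\nu)$, with factors depending only on the geometry.

The closest earlier work concerns global controllability. In Coron's return method [3], a forced Euler trajectory is accelerated by a factor $M$. This produces a kinetic energy of order $M^2$ for a control energy of order $M^3$, which again corresponds to the exponent $2/3$. No-slip walls are treated in [4] with a small additional force, and the recent preprints [16, 17, 18] address global controllability with no-slip walls or with localized finite-dimensional forces. We do not use these results. We know of no earlier bound of order $M^2$ on the cost for arbitrary $\omega$ and $D$.

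Our control stores energy slowly in a steady Euler flow supported in $\omega$, and then releases it through an instability. Steering by means of instability is an old idea [14]. The passage from linear to nonlinear instability follows Grenier [10]; see also [11]. Unstable vortices are central to Vishik's work [2], and an unstable three-dimensional flow is glued into domains with walls in [1], where the decay of the eigenfunction is exploited.

In our problem the tail of an eigenfunction would create a boundary layer, and the resulting error would be amplified along with the mode. We therefore remove the tail exactly, by surrounding a few vortices with infinitely many smaller ones, all tuned to the same eigenvalue. The second harmonic of this mode does leave the support, and it carries the energy to $D$.

Several ingredients are classical: sums of disjoint radial vortices (see [7]), Rayleigh's piecewise linear profiles [13], multiple scattering [8], and the Blasius–Lagally force formula [12]. The cancellation is modelled on Wolff's series of simple fractions that vanish outside a disc [15]. The escape of the second harmonic is related to the spreading phenomenon of [6]. To our knowledge, the compactly supported unstable mode is new.

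Section 2 states the results and reduces the lower bound to the example. Section 3 constructs the example. Section 4 treats the problem without the energy constraint.

**Notation.** The plane is identified with $\mathbb C$, with points $z=re^{i\theta}$. We write $v^\perp=(-v_2,v_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. The $L^2$-norm in space is $\|\cdot\|$, and $\mathbb P$ is the Leray projector on $\mathbb R^2$. A function has *mode* $k$ if it is a radial function times $e^{ik\theta}$, and $\Theta_k=r^{|k|}e^{ik\theta}$. Solutions of linearized equations are complex-valued.

## 2 Formulation of the problem

### 2.1 Setting

Let $\Omega\subset\mathbb R^2$ be a bounded connected domain with smooth boundary, and let $\mu_1$ be its first Stokes eigenvalue. Let $X$ be the closure in $L^2(\Omega)^2$ of the divergence-free test fields. For $y_0\in X$ and a square-integrable control, (1) has a unique weak solution.

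**Theorem 1.** *Let $\omega,D\subset\Omega$ be nonempty and open. There is $c=c(\Omega,\omega,D)>0$ such that, for all $\nu>0$, $T>0$ and $y_0\in X$,*
$$
c\,\min\Big(T,\frac1\nu\Big)\le\liminf_{\gamma\to\infty}\frac{\mathcal V(\gamma)}\gamma\le\limsup_{\gamma\to\infty}\frac{\mathcal V(\gamma)}\gamma\le\min\Big(T,\frac1{2\nu\mu_1}\Big).
$$

The last inequality follows from the energy estimate
$$\|y(\tau)\|\le\|y_0\|+\int_0^\tau e^{-\nu\mu_1(\tau-t)}\|u(t)\|\,dt$$
and the Cauchy–Schwarz inequality. The constant $c$ that we obtain is not explicit.

### 2.2 Linearization of the system

Let $U$ be a real, Lipschitz, compactly supported, divergence-free field on $\mathbb R^2$. Denote by $S(U)$ the essential supremum of the operator norm of $\frac12(\nabla U+\nabla U^T)$, and set
$$\mathcal L_UZ=\mathbb P\operatorname{div}(U\otimes Z+Z\otimes U).$$

**Lemma 1.** *If $\operatorname{Re}\mu>S(U)$ and $f\in L^2$, then $(\mu+\mathcal L_U)Z=\mathbb Pf$ has exactly one divergence-free distributional solution $Z\in L^2$. It satisfies $(\operatorname{Re}\mu-S(U))\|Z\|\le\|f\|$.*

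*Proof.* Mollify the equation and pair it with the mollified solution. The transport term is skew-adjoint up to a commutator, which tends to zero in $L^2$ by Friedrichs' lemma. Since $|\operatorname{Re}\langle Z\cdot\nabla U,Z\rangle|\le S(U)\|Z\|^2$, the estimate and uniqueness follow. For existence, add $-\varepsilon\Delta$, apply the Lax–Milgram lemma, and take a weak limit. ∎

A *radial vortex* is a translate of a smooth compactly supported field $h\,z^\perp$, with $h$ radial. Radial vortices with disjoint supports add up to a steady Euler flow, whatever their amplitudes.

**Theorem 2.** *There exist a Lipschitz steady Euler flow $U$, a field $w$ and a number $\lambda\in\mathbb C\setminus\mathbb R$, with $\sigma:=\operatorname{Re}\lambda>S(U)/2$, that have the following properties.*

- **P0.** *$U=\sum_nU_n$, where the $U_n$ are radial vortices supported in disjoint discs of radii $r_n$ inside the unit disc, and $|\nabla^iU_n|\le Cr_n^{1-i}$ for $i=0,1,2$.*
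- **P1.** *For each $M\ge1$, a finite partial sum $U^M$ satisfies $\|U-U^M\|_{H^1}\le C/M$ and $\|\Delta U^M\|^2\le CM^{3/4}$.*
- **P2.** *$w$ is nonzero, divergence-free, of class $C^1$ and supported in the closed unit disc, and $(\lambda+\mathcal L_U)w=0$.*
- **P3.** *The solution of $(2\lambda+\mathcal L_U)Z=-\mathbb P(w\cdot\nabla w)$ is not supported in the closed unit disc.*

### 2.3 Transformation of the problem

*Proof of the lower bound in Theorem 1, assuming Theorem 2.* Choose a closed disc $\mathbb B\subset\omega$ of radius at most $1$ that does not contain $D$, and replace $D$ by $D\setminus\mathbb B$. Translating and dilating space and velocities, we may use $\mathbb B$ in place of the unit disc in Theorem 2.

Write $S=S(U)$. By Lemma 1 and P2, $\sigma\le S$. Fix numbers $S'$ and $b$ with
$$S<S'<2\sigma,\qquad \tfrac12<b<\sigma/S'.$$
Let $T_0=\min(T/2,1/\nu)$ and let $M$ be large. In this proof, constants denoted by $C$ do not depend on $M,\nu,T,y_0$. The symbols $O$ and $o$ in Steps 1 and 2 refer to $M\to\infty$ with $\nu,T,y_0$ fixed.

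*Step 1: Storage.* On $[0,T_0]$ set
$$\bar y(t)=M\sum_n\Big(1-\frac{T_0-t}{r_n^2T_0}\Big)_+U_n,$$
where the sum runs over the vortices of $U^M$. Then $\bar y(0)=0$, $\bar y(T_0)=MU^M$, and $\bar y\cdot\nabla\bar y$ is a gradient. Define the control by solving (1) with
$$u=\partial_t\bar y-\nu\Delta\bar y-2MS\,\mathbf 1_{\mathbb B}(y-\bar y).$$
The bounded linear damping does not affect well-posedness. The energy identity gives
$$\frac12\frac d{dt}\|y-\bar y\|^2+MS\|y-\bar y\|^2_{L^2(\mathbb B)}\le0.$$
Hence $\|y(T_0)-MU^M\|\le\|y_0\|$, and the damping term has energy at most $2MS\|y_0\|^2$. By P0, the remaining part of $u$ has energy at most
$$CM^2\sum_nr_n^2\,(T_0^{-1}+\nu^2T_0)\le CM^2/T_0.$$

*Step 2: Release.* Define $s_M<0$ by $e^{\sigma s_M}=M^{-b}$. For $s\in[s_M,0]$, write
$$t=T_0+\frac{s-s_M}M,\qquad y(t)=Mv(s),\qquad u(t)=M^2f(s).$$
These times lie in $[0,T]$ for large $M$. The field $v$ solves the Navier–Stokes equations with force $f$ and viscosity $\varepsilon=\nu/M$.

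Let $W(s)=\operatorname{Re}(e^{\lambda s}w)$ and $\rho(s)=\min(s-s_M,1)$. Choose
$$f=\rho'W-\varepsilon\Delta U^M,$$
and set $u=0$ after $s=0$. By P1, this stage uses the energy
$$M^3\,O\big(M^{-2b}+M^{-5/4}\log M\big)=o(M^2).$$
The total energy is therefore at most $C_0M^2/T_0$ for large $M$, where $C_0$ depends only on $U$.

By P2, the remainder $R=v-U-\rho W$ satisfies, up to a gradient,
$$
\partial_sR+v\cdot\nabla R+R\cdot\nabla(U+\rho W)-\varepsilon\Delta R=-\rho^2W\cdot\nabla W+\varepsilon\Delta(U-U^M+\rho W). \tag{2}
$$
It also satisfies the no-slip condition, because $U$ and $W$ vanish outside $\mathbb B$. Pair (2) with $R$, and use P1 together with $M^{-2}\le e^{2\sigma s}$. This gives
$$\frac d{ds}\|R\|^2\le(2S'+Ce^{\sigma s})\|R\|^2+Ce^{4\sigma s}+C\varepsilon e^{2\sigma s}.$$
We have $\sigma<S'<2\sigma$ and $\|R(s_M)\|=O(1/M)$. Gronwall's lemma therefore yields, uniformly on $[s_M,0]$,
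$$
\|R(s)\|^2\le Ce^{4\sigma s}+CM^{2bS'/\sigma}\big(\|R(s_M)\|^2+\varepsilon M^{-2b}\big)=Ce^{4\sigma s}+o(1). \tag{3}
$$

*Step 3: Observation.* We claim that
$$\liminf_{M\to\infty}\ \max_{s_M\le s\le0}\|v(s)\|_{L^2(D)}\ge c_0,$$
with $c_0>0$ independent of $\nu,T,y_0$. Taking $\gamma=C_0M^2/T_0$ then proves the theorem.

Suppose the claim is false. Note that $v=R$ in $D$. By (3), for each integer $j\ge1$ we can choose the data, and then $M$, such that on $[-2j,-j]$
$$\rho=1,\qquad\varepsilon\le e^{3\sigma s},\qquad\|R(s)\|\le Ce^{2\sigma s},\qquad\|R(s)\|_{L^2(D)}\le e^{3\sigma s}.$$
On this interval, (2) gives for each divergence-free test field $\varphi$ in $\Omega$
$$\big|\langle\partial_sR+\operatorname{div}(U\otimes R+R\otimes U)+W\cdot\nabla W,\varphi\rangle\big|\le C_\varphi e^{3\sigma s}.$$

Take $\phi\in C_c^\infty(-2,-1)$ with integral $1$, and set
$$Z_j=\frac4j\int\phi(s/j)\,e^{-2\lambda s}R(s)\,ds.$$
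A subsequence converges weakly in $L^2(\Omega)$ to a divergence-free field $Z$ that vanishes in $D$. The function $4e^{-2\lambda s}W\cdot\nabla W$ equals $w\cdot\nabla w$ plus two terms with the nonzero frequencies $-2\operatorname{Im}\lambda$ and $-4\operatorname{Im}\lambda$. Their averages tend to zero. Integrating by parts in $s$, we find that
$$2\lambda Z+\operatorname{div}(U\otimes Z+Z\otimes U)+w\cdot\nabla w$$
is a gradient in $\Omega$.

In particular, $Z$ is harmonic in the connected set $\Omega\setminus\mathbb B$, and so it vanishes there. Its extension by zero solves the equation in P3 and is supported in $\mathbb B$. This is a contradiction. ∎

## 3 Construction of the example

### 3.1 A tunable vortex

When $U$ is smooth or $Z$ is Lipschitz, the equation $(\mu+\mathcal L_U)Z=\mathbb Pf$ for $Z=\nabla^\perp\Psi$ has the vorticity form
$$
\mu\Delta\Psi+\operatorname{div}\big(U\Delta\Psi+(\operatorname{curl}U)\nabla^\perp\Psi\big)=-g,\qquad g=-\operatorname{curl}f. \tag{4}
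$$
A *profile* is a smooth real function $h$ of $\xi=\log r$ that is constant near $-\infty$ and zero near $+\infty$. For $U=hz^\perp$ we have $S(U)=\frac12\max|h'|$. If $\Psi=\psi(\xi)e^{ik\theta}$ and $g=g_ke^{ik\theta}$ with $k\ne0$, then (4) becomes Rayleigh's equation
$$
H_k(\mu,h)\psi:=-\psi''+k^2\psi+q_k\psi=\frac{e^{2\xi}g_k}{\mu+ikh},\qquad q_k(\mu,h)=\frac{ik(h''+2h')}{\mu+ikh}. \tag{5}
$$

For $\operatorname{Re}\mu>0$, the operator $H_k:H^2(\mathbb R)\to L^2(\mathbb R)$ is Fredholm of index zero. It is coercive on $H^1$, uniformly in $k$, as soon as
$$
|k|\ge2\|h''+2h'\|_\infty/\operatorname{Re}\mu. \tag{6}
$$
The homogeneous solution equal to $e^{|k|\xi}$ near $-\infty$ has the form $\alpha_ke^{|k|\xi}+\tilde\alpha_ke^{-|k|\xi}$ near $+\infty$. The operator $H_k$ is invertible exactly when $\alpha_k(\mu,h)\ne0$. The function $\alpha_k$ is holomorphic in $\mu$ and tends to $1$ as $\mu\to+\infty$, so its zeros are isolated.

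**Lemma 2.** *There are an integer $m\ge3$ and a profile $h_0$ with $|h_0'|\le1$ such that $\alpha_m(\cdot,h_0)$ has a simple zero $\lambda_0$ with $\operatorname{Re}\lambda_0>1/4$.*

*Proof.* Let $t_1<t_2<t_3<t_4$ be symmetric about $0$, with successive gaps $\log3$, $\log5$, $\log3$. Let $V_0$ be the odd continuous function with successive slopes $0,1,-1,1,0$. Its slope has the jumps $J=(1,-2,2,-1)$. Consider
$$\psi''-\psi=\frac{V_0''}{V_0-c}\,\psi,\qquad c=i\mu,$$
with $\psi=e^t$ near $-\infty$. The coefficient of $e^t$ near $+\infty$ is
$$
\frac{\det(\mathcal M-c)}{\prod_j(V_0(t_j)-c)},\qquad \mathcal M_{jl}=V_0(t_j)\delta_{jl}+\tfrac12J_je^{-|t_j-t_l|}. \tag{7}
$$
Indeed, the values $\psi(t_j)$ solve a triangular system with kernel $\sinh(t_j-t_l)\mathbf 1_{l<j}$. Formula (7) then follows from the rank-one determinant formula and the identity $\frac12e^{-|t|}=\frac12e^t-\sinh(t)\mathbf 1_{t>0}$.

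In the order $(1,2,4,3)$,
$$
\mathcal M=\begin{pmatrix}\mathsf A&\mathsf B\\-\mathsf B&-\mathsf A\end{pmatrix},\qquad
\mathsf A=\begin{pmatrix}\frac12+\log\frac{\sqrt5}3&\frac16\\[2pt]-\frac13&\log\sqrt5-1\end{pmatrix},\qquad
\mathsf B=\begin{pmatrix}\frac1{90}&\frac1{30}\\[2pt]-\frac1{15}&-\frac15\end{pmatrix}.
$$
Thus $\det(\mathcal M-c)=\det(c^2-\mathsf Q)$, where $\mathsf Q=(\mathsf A+\mathsf B)(\mathsf A-\mathsf B)$. We compute
$$\det(\mathsf A+\mathsf B)=-0.0058\ldots,\qquad\det(\mathsf A-\mathsf B)=0.0364\ldots,\qquad\operatorname{tr}\mathsf Q=-0.0661\ldots<-\tfrac1{16}.$$
The eigenvalues of $\mathsf Q$ therefore have opposite signs, and the negative one is less than $-1/16$. So (7) has a simple zero with $\operatorname{Re}\mu=\operatorname{Im}c>1/4$. This remains true after subtracting $V_0(+\infty)$ from $V_0$, which we now do.

Let $V$ be a mollification of $V_0$, and let $h(\xi)=V(m\xi)/m$. In the variable $t=m\xi$, put
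$$\mathsf W=\mu+iV,\qquad G=\psi/\mathsf W,\qquad\Pi=\mathsf W^2(G_t-G/m).$$
The equation $H_m\psi=0$ is equivalent to
$$G_t=\frac Gm+\frac\Pi{\mathsf W^2},\qquad\Pi_t=\Big(1-\frac1{m^2}\Big)\mathsf W^2G-\frac\Pi m.$$
No derivative of $V$ appears. For $1/m=0$ and $V=V_0$, this system is the equation considered above. Hence, as $m\to\infty$ and $V\to V_0$ uniformly, $\alpha_m(\cdot,h)$ converges to (7), locally uniformly in $\operatorname{Re}\mu>0$. Hurwitz's theorem concludes the proof. ∎

**Lemma 3.** *There are $\lambda\notin\mathbb R$, $a_0>0$ and profiles $h^a$, indexed by $a\in\mathbb C$ with $|a|\le a_0$, with the following properties. The profiles vary continuously in a fixed two-dimensional space, vanish for $r\ge1/2$, and satisfy $\sup_aS(h^az^\perp)<2\operatorname{Re}\lambda$. For each $k\in\mathbb Z$ there is a smooth function $\chi_k^a$ of mode $k$ on $\mathbb R^2$ such that:*

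1. *$a\Theta_m+\chi_m^a$, and $\Theta_k+\chi_k^a$ for $k\ne m$, solve (4) with $U=h^az^\perp$, $\mu=\lambda$ and $g=0$;*
2. *$\chi_k^a=\beta_k^ar^{-|k|}e^{ik\theta}$ for $r\ge1/2$, where $\beta^a_m=1$ and $\beta^a_0=\beta^a_{\pm1}=0$;*
3. *in $C^3(\mathbb R^2)$, each $\chi_k^a$ is continuous in $a$, and the family is bounded uniformly in $a$ and $k$.*

*Proof.* Choose $B_0\in\mathbb R$ such that $\lambda=\lambda_0-imB_0$ is not real and $\alpha_k(\lambda+ikB_0,h_0)\ne0$ for all $k\ne0,m$. This excludes only countably many values of $B_0$.

Let $\rho$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For real $(A,B)$ near $(1,B_0)$ and large $L$, consider the profile $h=Ah_0+B\rho(\cdot/L)$. For each $k$,
$$
q_k(\lambda,h)=q_k\big((\lambda+ikB)/A,\ h_0\big)+O(1/L) \tag{8}
$$
in $L^\infty$, together with the first derivatives in $(A,B)$. We use the first term as the definition for $L=\infty$.

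Let $\psi_0$ span the kernel of $H_m(\lambda_0,h_0)$. Define $\mathcal F_L(\psi,A,B)=H_m(\lambda,h)\psi$, for $\psi\in H^2$ with $\psi-\psi_0\perp\psi_0$. At a zero of $\mathcal F_L$, the range of $H_m$ is $\{f:\int f\psi=0\}$. At such a zero, the Wronskian identity shows that the first variation of $\alpha_m$ is a nonzero multiple of $\int\delta q_m\,\psi^2$. Hence $D\mathcal F_L$ is invertible exactly when $(A,B)\mapsto\alpha_m$ has an invertible real differential.

This holds for $L=\infty$ at $(\psi_0,1,B_0)$, because $\lambda_0$ is simple and the numbers $-\lambda_0$ and $im$ are independent over $\mathbb R$. By (8) and the inverse function theorem, $\mathcal F_L$ has a nearby nondegenerate zero for large $L$. Near it, the operators $H_k(\lambda,h)$ with $k\ne0,m$ have uniformly bounded inverses from $L^2$ to $H^1$. Here we use (6) for large $|k|$, and (8) for the finitely many other modes. Also $S(hz^\perp)\le\max(A/2,C/L)<2\operatorname{Re}\lambda$.

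Fix such an $L$, and translate in $\xi$ so that $h=0$ for $r\ge1/2$. Then $a=\alpha_m/\tilde\alpha_m$ is a local coordinate on the $(A,B)$-plane. This defines $h^a$. The homogeneous solution divided by $\tilde\alpha_m$ defines $a\Theta_m+\chi^a_m$.

Put $\chi_0^a=0$ and, for $k\ne0,m$,
$$\chi_k^a=-H_k^{-1}\big(q_ke^{|k|\xi}\big)\,e^{ik\theta}.$$
Each derivative of $q_ke^{|k|\xi}$ is $O(|k|^C2^{-|k|})$ and is supported in a fixed compact interval. Near the origin, $\chi_k^a$ is a multiple of $\Theta_k$. These facts and the differential equation give assertion 3. Finally, for $k=\pm1$ the function
$$
(\mu+ikh)e^\xi \tag{9}
$$
solves the homogeneous equation (5), so $\beta^a_{\pm1}=0$. ∎

The mirror vortex $-h^az^\perp$ has the same properties with $\theta$ replaced by $-\theta$, for the same $\lambda$.

### 3.2 Cancellation of the far field

Set
$$\kappa=2m+3,\qquad K=m+4,\qquad p=\kappa+K(m+2)+4.$$
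We shall choose, in this order, a large integer $N$, small numbers $\delta_0,c_*>0$, a constant $C_1$, a small number $\eta\le\min(\delta_0/4,1/16)$, and $\ell\in(0,\eta]$. Constants $C$ are independent of $\eta$, of $\ell$ and of all indices. Until $C_1$ is fixed, they are also independent of $C_1$. Constants $C_\eta$ may depend on $\eta$, but not on $\ell$.

There are $m$ *inner* vortices and, for each $j\ge2$, a ring of $N_j=2mNj^2$ *outer* vortices. The vortex with index $n$ has the following data, where $l$ runs through the residues modulo $m$ or $N_j$.

| | centre $z_n$ | radius $r_n$ | clearance $\delta_n$ | weight $b_n$ |
|---|---|---|---|---|
| inner | $\ell e^{2\pi il/m}$ | $\eta\ell$ | $\delta_0\ell$ | $\ell^{-m}$ |
| ring $j$ | $(1-1/j)e^{2\pi il/N_j}$ | $\eta j^{-K}$ | $\delta_0j^{-2}$ | $j^{\kappa-p}$ |

We take $\delta_0\le1/4$, depending only on $m$ and $N$, such that $|z_n-z_{n'}|\ge4\max(\delta_n,\delta_{n'})$ for $n\ne n'$.

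The inner vortices and those on even rings are *direct*, and for them we set $P_n=(\bar z-\bar z_n)^{-m}$. Those on odd rings are *mirror* vortices, with $P_n=(z-z_n)^{-m}$. Ring $j$ will cancel the mode
$$k_j=(-1)^jm\lfloor j/2\rfloor.$$
These modes enumerate $m\mathbb Z\setminus\{0\}$, and $j\le|k_j|\le mj/2$.

The inner vortices have amplitude $c_n=c_*$. Given complex numbers $x_j$ with $|x_j|\le1/2$, the amplitudes on ring $j$ are
$$
c_n=j^{-p}\Big[(-1)^l+x_j\exp\big((-1)^j\,2\pi il(|k_j|-m)/N_j\big)\Big]. \tag{10}
$$
The alternating term ensures that $|c_n|\ge j^{-p}/2$. All these data are invariant under the rotation by $2\pi/m$. We call such objects *symmetric*.

**Lemma 4.** *Let $N$ be large enough. Suppose that*
$$\Gamma=\sum_{k\in m\mathbb Z\setminus\{0\}}\Gamma_kr^{-|k|}e^{ik\theta},\qquad|\Gamma_k|\le2^{-m-2}|k|^{-p}.$$
*Then there are $x_j$ with $|x_j|\le1/2$ such that $\Gamma+\sum_{\rm outer}c_nP_n=0$ for $|z|>1$. Each $x_j$ is a continuous function of finitely many $\Gamma_k$.*

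*Proof.* We treat the positive modes, which involve only the even rings. The negative modes are treated in the same way with the odd rings. For $k\ge m$, ring $j$ contributes to the coefficient of $\bar z^{-k}$ the amount
$$\binom{k-1}{m-1}j^{-p}N_j\Big(1-\frac1j\Big)^{k-m}\big[\mathbf 1_{k-m\equiv N_j/2}+x_j\mathbf 1_{k\equiv k_j}\big],$$
with congruences modulo $N_j$.

Take $k=k_j$, and divide the equation for this mode by the coefficient of $x_j$. Since $(1-1/j)^{k_j-m}\ge2^{-m}$, the term coming from $\Gamma$ is at most $1/4$ in modulus.

Any other contribution comes from a ring $j'$ with $N_{j'}/2\le k_j-m$. This forces $j\ge2Nj'^2\ge8N$, and then $(1-1/j')^{k_j-m}\le e^{-\sqrt j}$. If $|x_{j'}|\le1/2$ for $j'<j$, these contributions total at most $2^{m+1}j^pe^{-\sqrt j}$. For large $N$, this is at most $1/4$ for every $j\ge8N$. The equations therefore determine the $x_j$ recursively, with the required bound. ∎

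### 3.3 Simultaneous tuning of the vortices

Let $\mathcal K$ be the set of pairs $(x,I)$, where $|x_j|\le1/2$ and $I=(I_n)$ is a symmetric family of harmonic functions on the discs $B(z_n,\delta_n)$ with $|I_n|\le C_1b_n$. It is convex, and it is compact for the product of the topologies of locally uniform convergence.

We regard $I_n$ as the stream function incident on vortex $n$. For a direct vortex, write $I_n=\sum_kI_{n,k}\Theta_k(z-z_n)$, so that $|I_{n,k}|\le C_1b_n\delta_n^{-|k|}$. Set
$$a_n=r_n^{2m}I_{n,m}/c_n.$$
The table and (10) give $|a_n|\le CC_1\eta^{2m}$, which is at most $a_0$ for small $\eta$. Define
$$
U_n=h^{a_n}\,(z-z_n)^\perp,\qquad E_n=c_nr_n^{-m}\chi_m^{a_n}+\sum_{k\ne m}I_{n,k}r_n^{|k|}\chi_k^{a_n},
$$
where $h^{a_n}$ and $\chi_k^{a_n}$ are evaluated at the point $(z-z_n)/r_n$. For a mirror vortex we use the reflected formulas.

By Lemma 3, $I_n+E_n$ solves the homogeneous equation (4) for $U_n$ and $\lambda$ in $B(z_n,\delta_n)$. For $|z-z_n|\ge r_n$ we have
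$$
E_n=c_nP_n+F_n,\qquad|F_n(z)|\le CC_1b_n\,\frac{r_n^4}{\delta_n^2\,|z-z_n|^2}, \tag{11}
$$
with $F_n$ harmonic. The bound uses $\beta^a_0=\beta^a_{\pm1}=0$.

**Proposition 1.** *There are $c_*$ and $C_1$ such that, for all small $\eta$ and all $\ell\le\eta$, some $(x,I)\in\mathcal K$ satisfies*
$$I_n=\sum_{n'\ne n}E_{n'}\ \text{ in }B(z_n,\delta_n)\text{ for every }n,\qquad\sum_nE_n=0\ \text{ for }|z|>1.$$

*Proof.* Let $(x,I)\in\mathcal K$, and assume $C_1\eta^4\le1$. We define a map $(x,I)\mapsto(x',I')$ and show that it preserves $\mathcal K$.

*The new amplitudes.* The function $\Gamma=\sum_{\rm inner}E_n+\sum_{\rm outer}F_n$ is symmetric and vanishes at infinity, so its modes lie in $m\mathbb Z\setminus\{0\}$.

Apply (11) on the circle $|z|=2\ell$. The coefficient of mode $k$ of the inner sum is then at most
$$m(c_*+CC_1\eta^4)\,\ell^{-m}(2\ell)^{|k|}.$$
Since $|k|\ge m$ and $\ell\le1/16$, this sum and each of its derivatives are bounded on $|z|\ge1/4$, uniformly in $\ell$.

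For ring $j$, apply (11) on the circle $|z|=1-1/(2j)$, and use $e^{-|k|/(2j)}\le C(j/|k|)^p$. The coefficient of mode $k$ of the outer sum is then at most
$$CC_1\eta^4|k|^{-p}\sum_jj^{\kappa+8-4K}\le CC_1\eta^4|k|^{-p}.$$
Fix $c_*$ small, depending only on $m$. Then Lemma 4 applies whenever $C_1\eta^4$ is small. It gives $x'$, and hence amplitudes $c_n'$.

Put $E_n'=c_n'P_n+F_n$ and $I_n'=\sum_{n'\ne n}E_{n'}'$. Then $\sum_nE_n'=0$ for $|z|>1$. On ring $j$, (11) and interior estimates for harmonic functions give
$$
|\nabla^iE_n'(z)|\le C_i\,j^{-p}|z-z_n|^{-m-i}\qquad(2r_n\le|z-z_n|\le3). \tag{12}
$$

*The new incident fields.* For an inner vortex, (11) and (12) give $|I_n'|\le C\ell^{-m}$.

Now let $n$ lie on ring $j$. By (12), the other vortices on the rings $j'\ge j/2$ contribute at most
$$Cj^{3-p}\delta_n^{-m}\le Cj^{\kappa-p}$$
to $I_n'$. Let $\Sigma$ be the sum of the $E'_{n'}$ over the inner vortices and the rings $j'<j/2$. To estimate $\Sigma$ we use the cancellation.

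Set $i_0=p-m-4$. Outside the unit disc, $-\Sigma$ equals the sum over the rings $j'\ge j/2$. Hence (12) gives
$$|\nabla^i\Sigma|\le Cj^{3+m+i-p}\quad\text{on }|z|=1,\qquad 0\le i\le i_0.$$
The annulus $1-3/(2j)\le|z|\le1$ contains $B(z_n,\delta_n)$, and it is at distance at least $1/(4j')$ from each ring $j'<j/2$. In this annulus, therefore,
$$|\nabla^{i_0}\Sigma|\le C+C\sum_{j'}j'^{\,2-p+m+i_0}\le C.$$
Taylor's formula along radii gives $|\Sigma|\le Cj^{m+4-p}\le Cj^{\kappa-p}$ there.

Thus $|I_n'|\le C_2b_n$ for all $n$, with $C_2$ independent of $C_1$. Take $C_1=C_2$, and then $\eta$ small. The map $(x,I)\mapsto(x',I')$ sends $\mathcal K$ into itself. It is continuous, by Lemmas 3 and 4 and because the series defining each component converge uniformly on $\mathcal K$. The Schauder–Tychonoff theorem provides a fixed point. ∎

**Corollary 1.** *At this fixed point, let $U=\sum U_n$, $\Psi=\sum E_n$ and $w=\nabla^\perp\Psi$. Then $S(U)<2\operatorname{Re}\lambda$, properties P0–P2 hold, and $\|\Psi\|_{C^2(|z|\ge1/4)}\le C_\eta$.*

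*Proof.* The bound on $S(U)$ and P0 follow from Lemma 3.

For P1, keep the inner vortices and the rings $j\le M^{1/4}$. There are $O(M^{3/4})$ such vortices, and each has $\|\Delta U_n\|\le C$. The squared $H^1$-norm of the remainder is at most $C\sum_{j>M^{1/4}}j^{2-2K}\le CM^{-2}$.

On ring $j$ we have
$$\|E_n\|_{C^2(\mathbb R^2)}\le C_\eta j^{\kappa-p+K(m+2)}=C_\eta j^{-4}.$$
So the series for $\Psi$ converges in $C^2(\mathbb R^2)$. The stated bound follows, since the inner sum is uniformly bounded with its derivatives on $|z|\ge1/4$.

The function $\Psi$ vanishes outside the unit disc and equals $I_n+E_n$ near vortex $n$. It is not constant, because $c_n\ne0$. Since the supports of the vortices are disjoint, the left side of (4) with $\mu=\lambda$ is
$$\sum_n\big[\lambda\Delta E_n+\operatorname{div}(U_n\Delta E_n+w\operatorname{curl}U_n)\big].$$
Every term vanishes, which proves P2. ∎

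### 3.4 Second-order analysis

**Proposition 2.** *If $\eta$ is small enough, and then $\ell$ is small enough, P3 holds.*

*Proof.* We have $-\mathbb P(w\cdot\nabla w)=\mathbb Pf$, where $f=-(\Delta\Psi)w^\perp$ vanishes outside the vortices. Split $f=f^{\rm in}+f^{\rm out}$ and $U=U^{\rm in}+U^{\rm out}$ into inner and outer parts. Let $Z^{\rm in}=\nabla^\perp\Phi$ solve
$$(2\lambda+\mathcal L_{U^{\rm in}})Z^{\rm in}=\mathbb Pf^{\rm in}.$$
The function $\Phi$ is harmonic outside the inner vortices, and we normalize it to vanish at infinity. It is symmetric by uniqueness. We show that its far field is large, and that the outer vortices cannot cancel it.

*Step 1: The source.* Put $d=1/\eta$, $\delta=\delta_0d$ and $r_*=\eta\ell$. Rescale by
$$\Psi(z)=c_*r_*^{-m}\hat\Psi(z/r_*),\qquad\Phi(z)=c_*^2r_*^{-2m-2}\hat\Phi(z/r_*).$$
The inner vortices now have radius $1$, and one of them is centred at $d$. In the coordinate $\zeta=z-d$,
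$$\hat\Psi=a\Theta_m+\chi_m^a+\sum_{k\ne m}\iota_k(\Theta_k+\chi_k^a),\qquad|\iota_k|\le Cd^{-m}\delta^{-|k|}.$$

By (11) and (12), the incident field on $|\zeta|<\delta$ is
$$\sum_{l=1}^{m-1}(\bar z-de^{2\pi il/m})^{-m}+O\big(d^{-m}(\eta^4+\ell^m)\big).$$
Its coefficient of $\bar\zeta^{m+1}$ is therefore
$$
\iota_{-m-1}=d^{-2m-1}\Big[\binom{-m}{m+1}\sum_{l=1}^{m-1}(1-e^{2\pi il/m})^{-2m-1}+O(\eta)\Big]. \tag{13}
$$
The sum is nonzero. Indeed, its product with $(-2i)^{2m+1}$ has imaginary part $-\sum_{l=1}^{m-1}\sin^{-2m}(\pi l/m)$.

Near this vortex, the source in (4) is $g=\nabla^\perp\hat\Psi\cdot\nabla\Delta\hat\Psi$, supported in $|\zeta|\le1/2$. The constant $\iota_0$ does not contribute to it. By assertion 3 of Lemma 3, its modes satisfy
$$
\|g_k\|_\infty\le C\big(\mathbf 1_{k=2m}+d^{-m}\delta^{-|k-m|}+d^{-2m-2}\big). \tag{14}
$$

*Step 2: The outgoing modes.* For $1/2<|\zeta|<\delta$, write
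$$\hat\Phi=\sum_kA_k\Theta_k(\zeta)+\sum_{k\ne0}Q_k|\zeta|^{-2|k|}\Theta_k(\zeta).$$
There is no logarithmic term, as one sees by testing (4) with a function equal to $1$ near the vortex. By Liouville's theorem, the first sum consists of the $m-1$ rotated copies of the second. Hence
$$|A_k|\le m\Lambda\delta^{-|k|},\qquad\text{where }\Lambda=\sum_{k\ne0}|Q_k|\delta^{-|k|}<\infty.$$

By Lemma 1, the operators $H_k(2\lambda,h^a)$ are injective. By (6) and compactness in $a$, their inverses from $L^2$ to $H^1$ are uniformly bounded. Subtract $A_ke^{|k|\xi}$ from the $k$-th mode of $\hat\Phi$ and apply (5). For $k=\pm1$, subtract the corresponding multiple of (9) instead. Evaluating at $\xi=0$ gives
$$|Q_k|\le C(\|g_k\|_\infty+|A_k|)\quad(|k|\ge2),\qquad|Q_{\pm1}|\le C\|g_{\pm1}\|_\infty.$$
Together with (14), this yields $\Lambda\le Cd^{-2m}+C\delta^{-4}\Lambda$. For small $\eta$ we conclude that
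$$
\Lambda\le Cd^{-2m},\qquad|Q_{-k}|\le Cd^{-2m-2}\quad(k\ge2). \tag{15}
$$

*Step 3: The force on a vortex.* The coefficient $Q_{-1}$ is determined by the balance of momentum. Test (4) with a function equal to $\zeta$ near the vortex. The linear terms containing $U^{\rm in}$ drop out, because they are second derivatives of a tensor supported in the vortex. Green's formula gives $\langle\Delta\hat\Phi,\zeta\rangle=-4\pi Q_{-1}$. Therefore
$$-8\pi\lambda Q_{-1}=\int_{|\zeta|<1}2i\,\bar\partial\hat\Psi\,\Delta\hat\Psi=4i\int_{|\zeta|<1}\partial\big((\bar\partial\hat\Psi)^2\big).$$
Near $|\zeta|=1$, the function $(\bar\partial\hat\Psi)^2$ is antiholomorphic, and the last integral is $\pi$ times its coefficient of $\bar\zeta^{-1}$. Thus
$$Q_{-1}=\frac i\lambda\Big[m(m+1)\,\iota_{-m-1}+\sum_{k\ge2,\ k\ne m}k(k+1)\beta_k^a\,\iota_k\,\iota_{-k-1}\Big].$$
The sum is $O(d^{-2m-5})$. By (13), $|Q_{-1}|\ge d^{-2m-1}/C$ for small $\eta$.

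The coefficient of $z^{-m}$ in $\hat\Phi$ at infinity is
$$m\sum_{k=1}^m\binom{m-1}{k-1}d^{m-k}Q_{-k}.$$
By (15), the term $k=1$ dominates, so the modulus is at least $d^{-m-2}/C$.

*Step 4: The outer vortices.* Return to the original variables. For $|z|\ge2\ell$, write
$$\Phi=X_+\bar z^{-m}+X_-z^{-m}+\Phi_1,\qquad\mathcal X=|X_+|+|X_-|,$$
where $\Phi_1$ contains only modes with $|k|\ge2m$. Step 3 gives $\mathcal X\ge\ell^{-m-2}/C$. By (15), $|\Phi|\le C_\eta\ell^{-2m-2}$ on $|z|=2\ell$. It follows that $\|\Phi_1\|_{C^2(|z|\ge1/4)}\le C_\eta\ell^{-2}$.

The solution $Z$ in P3 satisfies
$$(2\lambda+\mathcal L_U)(Z-Z^{\rm in})=\mathbb P\big(f^{\rm out}-U^{\rm out}\cdot\nabla Z^{\rm in}-Z^{\rm in}\cdot\nabla U^{\rm out}\big).$$
The right side is the projection of a field supported in $1/4\le|z|\le1$. We have $\|U^{\rm out}\|_{H^1}\le C\eta$, and $\|f^{\rm out}\|\le C_\eta$ by Corollary 1. By Lemma 3, $2\sigma-S(U)$ is bounded below independently of $\eta$ and $\ell$. Lemma 1 now gives
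$$\|Z-Z^{\rm in}\|\le C\eta\mathcal X+C_\eta\ell^{-2}.$$
Consequently,
$$\|Z\|_{L^2(1<|z|<2)}\ge(C^{-1}-C\eta)\,\mathcal X-C_\eta\ell^{-2}.$$
Fix $\eta$ small and let $\ell\to0$. The right side becomes positive. ∎

Corollary 1 and Proposition 2 prove Theorem 2, and with it Theorem 1.

## 4 The problem without the energy constraint

### 4.1 The Navier–Stokes system

Consider the cost used in the numerical test of [5],
$$J_\alpha(u,\tau)=\frac12\|y(\tau)\|^2_{L^2(D)}-\frac\alpha2\int_0^T\|u\|^2_{L^2(\omega)}\,dt,$$
with the state equation (1) and no bound on the control.

**Corollary 2.** *Under the assumptions of Theorem 1, there is a threshold $\alpha_*$ with*
$$c\min\Big(T,\frac1\nu\Big)\le\alpha_*\le\min\Big(T,\frac1{2\nu\mu_1}\Big)$$
*such that $\sup J_\alpha=+\infty$ for $0<\alpha<\alpha_*$, and $\sup J_\alpha<\infty$ for $\alpha>\alpha_*$.*

*Proof.* We have $\sup J_\alpha=\frac12\sup_{\gamma\ge0}(\mathcal V(\gamma)-\alpha\gamma)$, and $\mathcal V$ is finite and nondecreasing. Take $\alpha_*=\limsup_{\gamma\to\infty}\mathcal V(\gamma)/\gamma$ and apply Theorem 1. ∎

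### 4.2 Comparison with the Burgers system

For contrast, let $\dot y+\beta yy_x=\nu y_{xx}+\mathbf 1_\omega u$ on $(0,1)$, with $\beta>0$, homogeneous Dirichlet conditions and bounded $y_0$. We use an elementary weighted estimate in the spirit of [9]. Multiplication by $(2-x)y_+^2$ gives
$$\frac13\frac d{dt}\int_0^1(2-x)y_+^3\,dx+\frac\beta4\int_0^1y_+^4\,dx\le2\int_\omega y_+^2|u|\,dx\le\frac\beta4\int_0^1y_+^4\,dx+\frac4\beta\|u\|^2.$$
The negative part is treated with the weight $1+x$. Hence
$$\|y(\tau)\|_{L^3}^3\le2\|y_0\|_{L^3}^3+24\gamma/\beta.$$
The peak energy is thus $O(\gamma^{2/3})$, and $\sup J_\alpha$ is finite for every $\alpha>0$. By Corollary 2, this property of the Burgers test fails for the planar Navier–Stokes equations, for every choice of the open sets $\omega$ and $D$.
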